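# Nesterov's Accelerated Gradient Method Expels Neurons from the Kinks of Over-Parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for wide ReLU networks bound how many activations differ from their initial values. They do not say whether the activations ever stop changing. We answer this question for Nesterov's accelerated gradient method (NAG) on a two-layer network of width $m$, and find a transition at the critical momentum $\beta_c=(1-\sqrt{\eta\lambda})/(1+\sqrt{\eta\lambda})$. Here $\eta$ is the learning rate and $\lambda$ is the smallest eigenvalue of the neural tangent kernel. For generic data and all but countably many $\beta\in(\beta_c,1-\eta\lambda)$, NAG clears the kinks of the ReLU. Apart from a bounded number of exceptions, every moving neuron stops switching by a time independent of $m$, and then stays at distance $\Omega(1/\sqrt m)$ from every kink. This covers the accelerated tuning of Liu, Pan and Tao on almost every dataset in dimension at least three. The threshold is sharp: under an explicit condition on the data and the learning rate, every $\beta\in(0,\beta_c)$ leaves $\Theta(\sqrt m)$ neurons switching forever, with probability bounded away from zero.

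**Keywords:** Over-parameterization; Nesterov's accelerated gradient method; Activation patterns; Critical damping

## 1. Introduction

Momentum methods provably accelerate the training of wide ReLU networks. Wang et al. [1] proved this for the heavy ball method (HB), and Liu, Pan and Tao [2] proved it for NAG. Both proofs treat changes of activation as a perturbation of a linear system. Each neuron moves by $O(1/\sqrt m)$, so only $O(\sqrt m)$ activations can differ from their initial values. The authors of [2] also measure the fraction that do differ, and observe that it is larger for NAG than for gradient descent (GD).

This fraction does not distinguish a neuron that switches once from a neuron that switches forever. If all switching stops, training becomes an exactly linear iteration. If a neuron switches forever, it converges to a kink, where the network is not differentiable in that neuron's weights. Linear convergence of the weights is compatible with both outcomes. We therefore ask:

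*Does the activation pattern of NAG ever stop changing, and how does the answer depend on the momentum?*

One might expect more momentum to mean more switching. In the long run, the opposite is true. Lemma 2 of [2] requires the momentum to be above critical damping, so that a certain matrix has complex eigenvalues. The same threshold turns out to decide whether neurons end on the kinks. Our contributions are as follows.

1. Above the threshold, NAG opens a gap around every kink. Order $\sqrt m$ neurons start in this gap, and all but $O(1)$ of those that move at all leave it for good within $O(1)$ iterations (Theorem 1).
2. For the hyperparameters of [2], this holds on almost every dataset in dimension $d\ge3$. If an expected $O(\log^2m)$ neurons are redrawn at initialization, the entire activation pattern freezes with high probability (Corollary 1).
3. Below the threshold, however close to it, order $\sqrt m$ neurons can converge to a kink and switch infinitely often (Theorem 2).

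## 2. Related work

**Over-parameterized networks.** The $O(\sqrt m)$ bound on changed activations comes from the analysis of GD [3, 4] and was carried over to momentum in [1, 2]. Later work extends acceleration to deep networks [5]. Recent studies of activation changes bound the number of flipped units [6] or relate that number to the information needed to predict training [7]. Pérez-Corral et al. [8] give experimental evidence that patterns stabilize before weights do. We know of no earlier proof of a freezing time, a gap or a momentum threshold in this regime.

**Attraction to kinks.** Gradient dynamics can hold neurons on activation boundaries [9, 10]. The closest work is that of Williams et al. [10] on univariate gradient flow. They show that a kink attracts or repels according to the current residual, and leave the control of the residual's oscillations open. Our notion of a valley is a version of their attractor condition.

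**Momentum and non-smoothness.** The over- and underdamped regimes of NAG are described in [11]. Acceleration can make proximal methods leave an identified manifold [12], and underdamped flow can overshoot a non-smooth stationary point in one dimension [13]. We need more than overshoot, since we must exclude every trajectory that converges to a kink, including those that cross it infinitely often. Our trapping lemma follows the invariant-region approach to second-order sigma–delta modulators [14, 15].

## 3. Preliminaries

### 3.1. Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are unit vectors, no two parallel, with $n\ge2$. Their Gram matrix is $G_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$, and the label vector $\mathbf y\in\mathbb R^n$ is arbitrary. The data and hyperparameters are fixed as $m$ grows. Constants may depend on them, but never on $m$ or $t$.

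### 3.2. Problem setting

**The network and NAG.** We use the model of [2],
$$f(\mathbf W;\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a^r\max\{\langle\mathbf w^r,\mathbf x\rangle,0\},$$
with independent $\mathbf w_0^r\sim\mathcal N(0,I_d)$ and fixed, independent, uniform signs $a^r$. Let $\boldsymbol\xi_t[i]=f(\mathbf W_t;\mathbf x_i)-y_i$ and $\mathbb I_{r,i}(t)=\mathbb I\{\langle\mathbf w_t^r,\mathbf x_i\rangle\ge0\}$. Starting from $\mathbf v_{-1}^r=\mathbf v_0^r=\mathbf w_0^r$, NAG on the loss $\frac12\|\boldsymbol\xi\|^2$ is
$$\mathbf v_{t+1}^r=\mathbf w_t^r-\frac{\eta a^r}{\sqrt m}\sum_{j=1}^n\boldsymbol\xi_t[j]\,\mathbb I_{r,j}(t)\,\mathbf x_j,\qquad \mathbf w_{t+1}^r=(1+\beta)\mathbf v_{t+1}^r-\beta\mathbf v_t^r.\tag{1}$$

The hyperplane $\mathbf x_i^\perp$ is the *kink* of input $i$. We call neuron $r$

- *pinned* if $\langle\mathbf w_t^r,\mathbf x_i\rangle\to0$ for some $i$;
- *dead* if $\mathbb I_{r,i}(0)=0$ for all $i$, in which case it never moves;
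- an *$\ell$-corner* if $|\langle\mathbf w_0^r,\mathbf x_i\rangle|\le\ell/\sqrt m$ for two different $i$.

**The kernel.** The neural tangent kernel matrix is $\bar{\mathbf H}_{ij}=G_{ij}(\pi-\arccos G_{ij})/(2\pi)$. It is positive definite when no two inputs are parallel [3, Theorem 3.1]. Its eigenvalues are $\lambda=\lambda_1\le\dots\le\lambda_n$. The following assumption is in force throughout, and Lemma 4 shows that it is generic.

**Assumption 1.** The eigenvalue $\lambda$ is simple, and its unit eigenvector $\mathbf u$ satisfies $\sum_{j\in S}u_jG_{ij}\ne0$ for every $i\in[n]$ and every nonempty $S\subseteq[n]$.

Taking $S=\{i\}$ gives $u_i\ne0$.

**Damping.** Fix $0<\eta<1/\lambda_n$, and define
$$\mu=\eta\lambda,\qquad\beta_c=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad\chi_k(z)=z^2-(1-\eta\lambda_k)\big((1+\beta)z-\beta\big).$$
Let $\rho$ be the largest modulus of a root of $\chi_1$. For $\beta>\beta_c$ the roots are $\rho e^{\pm\mathrm i\omega}$, where
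$$\rho=\sqrt{\beta(1-\mu)},\qquad\cos\omega=\frac{(1+\beta)\sqrt{1-\mu}}{2\sqrt\beta},\qquad0<\omega<\frac\pi2.\tag{2}$$
The ratio $\omega/\pi$ is irrational for all but countably many $\beta$.

We always assume $0<\beta<1-\mu$ and $\beta\ne\beta_c$. The upper limit excludes no accelerated tuning: if $\beta\ge1-\mu$, then $\rho\ge1-\mu$, which is the rate of GD.

## 4. Main results

### 4.1. Intuition behind the proof

Consider a neuron that is close to kink $i$ and to no other kink. Let $S$ be the set of other inputs on which it is active. Put $z_t=\sqrt m\langle\mathbf w_t^r,\mathbf x_i\rangle$, $v_t=\sqrt m\langle\mathbf v_t^r,\mathbf x_i\rangle$ and $s_t=\mathbb I_{r,i}(t)$. Then (1) becomes the scalar *relay*
$$z_t=(1+\beta)v_t-\beta v_{t-1},\qquad v_{t+1}=z_t-F_t(s_t),\qquad s_t\in\{0,1\},\quad(2s_t-1)z_t\ge0,\tag{3}$$
with force
$$F_t(s)=\eta a^r\Big(\sum_{j\in S}\boldsymbol\xi_t[j]G_{ij}+s\,\boldsymbol\xi_t[i]\Big).\tag{4}$$
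In (3) we allow either value of $s_t$ when $z_t=0$, so that limits of solutions are solutions.

Late in training, the residual is dominated by its component along $\mathbf u$. Below $\beta_c$ this component keeps its sign, so a kink that attracts from both sides keeps attracting. Above $\beta_c$ the component oscillates, and the same kink repels half of the time.

Two things could still keep a neuron at the kink. An oscillating force might stabilize it, as happens for Kapitza's pendulum. Alternatively, if $F_t(0)$ and $F_t(1)$ have the same sign, the neuron might follow the residual to zero. We exclude the first possibility by a comparison principle. For the second, we show that the activation would be a continuous, nonconstant function of the phase of the residual. No such function from the circle to $\{0,1\}$ exists.

### 4.2. Residual dynamics

Let $\mathcal E_m(K)$ be the following event at initialization.

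- **(E1)** $\|\boldsymbol\xi_0\|\le K$, $|\langle\mathbf u,\boldsymbol\xi_0\rangle|\ge1/K$, and $|\boldsymbol\xi_0[i]|\ge1/K$ for all $i$.
- **(E2)** $\|\mathbf H_0-\bar{\mathbf H}\|\le m^{-1/4}$, where $\mathbf H_t[i,j]=m^{-1}G_{ij}\sum_r\mathbb I_{r,i}(t)\mathbb I_{r,j}(t)$.
- **(E3)** For each $i$, every interval $I$ of length $|I|\ge m^{-5/8}$ contains at most $3m|I|$ of the numbers $\langle\mathbf w_0^r,\mathbf x_i\rangle$.

This event has probability close to one for large $K$ and $m$ (Lemma 6). Define $\boldsymbol\xi_{-1}=(I-\eta\bar{\mathbf H})^{-1}\boldsymbol\xi_0$ and
$$\mathbf Y_t=\begin{bmatrix}\boldsymbol\xi_t\\\boldsymbol\xi_{t-1}\end{bmatrix},\qquad\mathbf M=\begin{bmatrix}(1+\beta)(I-\eta\bar{\mathbf H})&-\beta(I-\eta\bar{\mathbf H})\\I&0\end{bmatrix}.$$
The first lemma adapts the analysis of [2] to both sides of $\beta_c$.

**Lemma 1.** *For each $K$ there are $C_0>0$ and $\bar\rho\in(0,1)$ such that, on $\mathcal E_m(K)$ with $m$ large,*
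$$\|\mathbf Y_{t+1}-\mathbf M\mathbf Y_t\|\le C_0m^{-1/4}\sum_{\tau=0}^t\beta^{t-\tau}\|\mathbf Y_\tau\|,\tag{5}$$
$$\|\mathbf Y_t\|\le C_0\bar\rho^{\,t},\qquad\|\mathbf w_\tau^r-\mathbf w_t^r\|\le C_0\bar\rho^{\,t}/\sqrt m\quad(\tau\ge t\ge0,\ r\in[m]).\tag{6}$$

In particular, $\mathbf W_t$ converges to a global minimum $\mathbf W_\infty$.

### 4.3. Analysis of the activation patterns

In the next two lemmas, solutions of (3) are indexed by $t\ge0$ and start at rest, with $v_{-1}=v_0$. Lemma 2 is the main step of the paper.

**Lemma 2.** *Let $\beta>\beta_c$, and suppose $F_t(s)=\rho^t\big(h_s\cos(\omega t+\phi_0)+o(1)\big)$ with $h_0\ne h_1$.*

*(i) If $h_0h_1\ne0$, then at most countably many $v_0$ admit a solution with $v_t\to0$. If $\omega/\pi$ is irrational, none does.*

*(ii) If $F_t(0)=0$ for all $t$ and $F_0(1)\ne0$, then no solution with $s_0=1$ has $v_t\to0$.*

**Lemma 3.** *Let $\theta\in(0,1)$ and $b=\min\{\theta,1-\theta\}$. There is $\varepsilon>0$ with the following property. Suppose that $c_t>0$, $c_t\to0$, and*
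$$c_{t+1}\ge(1-b^2/100)\,c_t,\qquad|F_t(s)-c_t(s-\theta)|\le\varepsilon c_t\quad(s=0,1).$$
*Then every solution with $|v_0|\le c_0$ has $v_t\to0$, and $s_t$ changes infinitely often.*

To apply Lemma 3 we need a part of a kink on which the slowest mode pushes in opposite directions on the two sides. Take $\mathbf w\perp\mathbf x_i$ lying on no other kink, and put
$$\theta(i,\mathbf w)=-\frac1{u_i}\sum_{j:\langle\mathbf w,\mathbf x_j\rangle>0}u_jG_{ij}.$$
If $\theta(i,\mathbf w)\in(0,1)$, we call $(i,\mathbf w)$ a *valley* with margin $b=\min\{\theta,1-\theta\}$.

**Lemma 4.** *(i) Let $d\ge3$. For almost every choice of inputs on the sphere, Assumption 1 holds and $\lambda_n/\lambda$ avoids any prescribed countable set.*

*(ii) Under Assumption 1, a valley exists if the inputs are linearly independent. One also exists if $d\ge3$, any three inputs are linearly independent, and $\lambda<1/(4n)$.*

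We can now state the main result.

**Theorem 1.** *Let $\beta_c<\beta<1-\mu$.*

*(a) Suppose $\omega/\pi$ is irrational. For every $\delta>0$ there are positive constants $\ell,N,\gamma,T$ such that, for all large $m$, the following holds with probability at least $1-\delta$. NAG converges to a global minimum, at most $N$ neurons are $\ell$-corners, and every neuron that is neither dead nor an $\ell$-corner satisfies*
$$\mathbb I_{r,i}(t)=\mathbb I_{r,i}(T)\quad\text{and}\quad|\langle\mathbf w_t^r,\mathbf x_i\rangle|\ge\frac\gamma{\sqrt m}\qquad\text{for all }t\ge T,\ i\in[n].\tag{7}$$

*(b) For every value of $\omega$, the number of pinned neurons is $o(\sqrt m)$ in probability.*

The hyperparameters in Table 1 of [2] are
$$\eta=\frac1{2(\lambda_n+\lambda/4)},\qquad\beta=\frac{3\sqrt\kappa-2}{3\sqrt\kappa+2},\qquad\kappa=\frac{4\lambda_n}{3\lambda}+\frac13.\tag{8}$$

**Corollary 1.** *Let $d\ge3$. For almost every choice of inputs and all labels, Theorem 1(a) applies to (8).*

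*Whenever Theorem 1(a) applies, the entire activation pattern is constant after a time independent of $m$, with probability bounded away from zero as $m\to\infty$. If each neuron is redrawn at initialization until it is not a $(\log m)$-corner, this probability can be made at least $1-\delta$ for any $\delta>0$.*

**Theorem 2.** *Suppose the data have a valley of margin $b$, and $\sqrt\mu\le b^2/100$. For every $\beta\in(0,\beta_c)$ there are $p_0,\gamma>0$ such that, for all large $m$, with probability at least $p_0$, at least $\gamma\sqrt m$ neurons are pinned and switch infinitely often. This remains true if $(\log m)$-corners are redrawn. One can take $p_0$ arbitrarily close to one when $\mathbf y$ is a sufficiently large multiple of $\mathbf u$.*

**Table 1.** Summary of the results, under the hypotheses of each theorem.

| Momentum | Slowest mode | Pinned neurons |
|---|---|---|
| $0<\beta<\beta_c$ | keeps its sign | $\Theta(\sqrt m)$, with probability bounded below |
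| $\beta_c<\beta<1-\mu$, $\omega/\pi\notin\mathbb Q$ | oscillates | $O(1)$, and the gap (7) opens |
| $\beta_c<\beta<1-\mu$, $\omega/\pi\in\mathbb Q$ | oscillates | $o(\sqrt m)$ |

**Remark 1.** By (6) and (E3), only $O(\sqrt m)$ neurons can reach a kink, so the order in Theorem 2 is optimal. In Theorem 1(a), the neurons other than corners make $O(\sqrt m)$ switches during the whole of training, counted with multiplicity.

**Remark 2.** Once the entire pattern is frozen at time $T$, the identity $\boldsymbol\xi_{t+1}=(I-\eta\mathbf H_T)\big((1+\beta)\boldsymbol\xi_t-\beta\boldsymbol\xi_{t-1}\big)$ holds for all $t>T$. The linear dynamics that [2] uses as an infinite-width approximation becomes exact at finite width, with kernel $\mathbf H_T$.

**Remark 3.** The proof uses the gradient correction that distinguishes NAG from HB. For NAG, the underdamped mode $k$ has modulus $\sqrt{\beta(1-\eta\lambda_k)}$, so one frequency dominates. For HB, all underdamped modes have modulus $\sqrt\beta$.

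## 5. A worked example

Take two inputs at angle $\pi/3$. Then $\bar{\mathbf H}$ has diagonal entries $1/2$ and off-diagonal entries $1/6$. Thus $\lambda=1/3$, $\lambda_2=2/3$ and $\mathbf u=(1,-1)/\sqrt2$, and Assumption 1 holds.

The tuning (8) gives $\eta=2/3$, $\mu=2/9$ and $\beta\approx0.444$, whereas $\beta_c\approx0.359$. By (2), $\cos2\omega=19/23$. Niven's theorem says that a rational cosine of a rational multiple of $\pi$ lies in $\{0,\pm\frac12,\pm1\}$. Hence $\omega/\pi$ is irrational, and Theorem 1(a) applies.

This dataset also has a valley with $\theta=1/2$. For $\eta\le3/160000$, Theorems 1 and 2 both apply, and the transition occurs exactly at $\beta_c$.

## 6. Conclusion and future work

Critical damping separates two kinds of global minima reached by NAG. Below it, order $\sqrt m$ neurons can end on kinks. Above it, the kinks are generically surrounded by a gap.

Three questions remain. First, $T$, $\gamma$ and the required width come from compactness, and we have no explicit bounds on them. Second, we do not know whether the $O(1)$ corners can switch forever. Third, the analysis covers neither $\beta=\beta_c$ nor HB.

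## Appendix A. Proof of Lemma 1

Let $\mathbf J_t\in\mathbb R^{n\times md}$ have blocks $a^r\mathbb I_{r,i}(t)\mathbf x_i^\top/\sqrt m$. Put
$$\mathbf g_t=\mathbf J_t^\top\boldsymbol\xi_t,\qquad\mathbf D_t=\mathbf W_{t+1}-\mathbf W_t,\qquad R_t=\sum_{\tau=0}^t\beta^{t-\tau}\|\mathbf Y_\tau\|,$$
and set all three to zero at $t=-1$. By (1),
$$\mathbf D_t=\beta\mathbf D_{t-1}-\eta(1+\beta)\mathbf g_t+\eta\beta\mathbf g_{t-1}=-\eta\mathbf g_t-\eta\sum_{\tau=0}^t\beta^{t+1-\tau}\mathbf g_\tau.\tag{9}$$
Hence
$$\|\mathbf w_{t+1}^r-\mathbf w_t^r\|\le2\eta\sqrt{n/m}\,R_t.\tag{10}$$

Suppose every neuron stays within $m^{-1/4}$ of its initial value up to time $t+1$. By (E3), at most $6nm^{3/4}$ neurons can have changed an activation. The other neurons contribute linearly to the output. Since the ReLU is 1-Lipschitz, (10) and (E2) give, for $0\le\tau\le t$,
$$\|\boldsymbol\xi_{\tau+1}-\boldsymbol\xi_\tau-\mathbf J_0\mathbf D_\tau\|\le Cm^{-1/4}R_\tau,\qquad\|\mathbf J_0\mathbf J_\tau^\top-\bar{\mathbf H}\|\le Cm^{-1/4}.$$
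Multiplying the first identity in (9) by $\mathbf J_0$ and using $\beta R_{t-1}\le R_t$ gives (5) at time $t$. For $t=0$ we use $(I-\eta\bar{\mathbf H})\boldsymbol\xi_{-1}=\boldsymbol\xi_0$.

The eigenvalues of $\mathbf M$ are the roots of the $\chi_k$. By Lemma 5, its spectral radius is $\rho\in(\beta,1)$. Choose $\bar\rho\in(\rho,1)$ and a norm $|\cdot|$ in which $|\mathbf M|<\bar\rho$.

Assume inductively that $|\mathbf Y_\tau|\le\bar\rho^{\,\tau}|\mathbf Y_0|$ for $\tau\le t$. Then $R_\tau\le C\bar\rho^{\,\tau}|\mathbf Y_0|$. By (10) and (E1), every displacement up to time $t+1$ is at most $C/\sqrt m\le m^{-1/4}$. So (5) holds at time $t$, and for large $m$,
$$|\mathbf Y_{t+1}|\le(|\mathbf M|+Cm^{-1/4})\,\bar\rho^{\,t}|\mathbf Y_0|\le\bar\rho^{\,t+1}|\mathbf Y_0|.$$
This closes the induction. Summing (10) gives the rest of (6). ∎

## Appendix B. Proof of Lemma 2

Write $(\mathcal Av)_t=v_{t+1}-(1+\beta)v_t+\beta v_{t-1}$ and $q_t=v_t-\beta v_{t-1}$. Then $(\mathcal Av)_t=q_{t+1}-q_t$, and the relay reads $(\mathcal Av)_t=-F_t(s_t)$. For summable forces, $q_t$ converges, and $v_t\to0$ if and only if $q_t\to0$. In that case
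$$q_t=\sum_{\tau\ge t}F_\tau(s_\tau),\qquad\text{and in particular}\qquad(1-\beta)v_0=\sum_{\tau\ge0}F_\tau(s_\tau).\tag{11}$$

**Step 1: two-sided orbits.** An *orbit of phase $\phi$* is a solution of (3), indexed by $t\in\mathbb Z$, with
$$F_t(s)=c_th_s,\qquad c_t=\rho^t\cos(\omega t+\phi),\qquad\sup_t\rho^{-t}|v_t|<\infty.$$

Suppose a solution in the lemma has $v_t\to0$. By (11), $q_t=O(\rho^t)$, and so $v_t=O(\rho^t)$ because $\beta<\rho$. Take any $t_k\to\infty$ with $\omega t_k+\phi_0\to\phi$ modulo $2\pi$. By a diagonal argument, a subsequence of $(\rho^{-t_k}v_{t_k+t},\,s_{t_k+t})_t$ converges pointwise to an orbit of phase $\phi$. If $\omega/\pi$ is irrational, every phase arises in this way.

**Step 2: a maximum principle.** Since $\beta<\rho<1$, every two-sided sequence with $\sup_t\rho^{-t}|v_t|<\infty$ satisfies
$$v_t=\sum_{j\ge0}\beta^jq_{t-j}=-\sum_{j\ge0}\beta^j\sum_{\tau\ge t-j}(\mathcal Av)_\tau.\tag{12}$$
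Every $\tau\in\mathbb Z$ appears with positive weight. So if $\mathcal Av\le0$, then either $v\equiv0$ or $v_t>0$ for all $t$.

Since $\chi_1(\rho e^{\pm\mathrm i\omega})=0$, we have $c_t=(1-\mu)\big((1+\beta)c_{t-1}-\beta c_{t-2}\big)$. Therefore $V_t=\frac{1-\mu}\mu c_{t-1}$ satisfies
$$(1+\beta)V_t-\beta V_{t-1}=c_t/\mu,\qquad\mathcal AV=-c.$$
If an orbit had $s_t\equiv1$, then (12) would give $v=h_1V$, and hence $z_t=h_1c_t/\mu$. Since $c_t$ takes both signs,
$$\text{no orbit has }s_t\equiv1\text{ when }h_1\ne0.\tag{13}$$

We now prove (i). Adding $\pi$ to $\phi_0$ changes the signs of both $h_s$. The symmetry $(v,s)\mapsto(-v,1-s)$ replaces $(h_0,h_1)$ by $(-h_1,-h_0)$. It therefore suffices to treat $h_0<0<h_1$ and $0<h_0<h_1$.

**Step 3: if $h_0<0<h_1$, there are no orbits.** Let $\psi(x)=\max\{x/h_0,x/h_1\}$. This function is nonnegative, positively homogeneous and subadditive. On an orbit, $\psi(z_t)=z_t/h_{s_t}$. Using $(1+\beta)v_t=z_t+\beta v_{t-1}$, we obtain
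$$\psi(v_{t+1})\ge\frac{v_{t+1}}{h_{s_t}}=\psi(z_t)-c_t,\qquad\psi(z_t)\ge(1+\beta)\psi(v_t)-\beta\psi(v_{t-1}).\tag{14}$$
Thus $\mathcal A(V-\psi(v))\le0$, and Step 2 gives $V\ge\psi(v)\ge0$. But $V$ takes negative values. So no orbit exists, and by Step 1 no solution tends to zero.

**Step 4: if $0<h_0<h_1$, every orbit has $s_t=1$ whenever $c_t\ge0$.** Now take $\psi(x)=\min\{x/h_0,x/h_1\}$. Again $\psi(z_t)=z_t/h_{s_t}$. This function preserves signs and is superadditive, strictly so on arguments of opposite signs. Both inequalities in (14) are reversed, so $\mathcal A(\psi(v)-V)\le0$.

Suppose $\psi(v)\equiv V$. Then both inequalities are equalities for all $t$. The first gives $\psi(z_t)=c_t/\mu$, so $z_t$ has the sign of $c_t$, while $v_{t-1}$ has the sign of $c_{t-2}$. Choose $t$ with $\omega(t-1)+\phi$ within $\omega/2$ of $\pi/2$. Then $c_tc_{t-2}<0$, so the second inequality is strict at $t$. This is a contradiction.

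By Step 2, $\psi(v)>V$ everywhere. The claim follows from
$$\psi(z_t)\ge\psi(v_{t+1})+c_t>V_{t+1}+c_t=c_t/\mu.$$

**Step 5: if $0<h_0<h_1$, each phase has at most one orbit.** Let $(v,s)$ and $(v',s')$ be orbits of the same phase. Put $p_t=v_t-v_t'$ and $\zeta_t=z_t-z_t'$. Then
$$p_{t+1}=\zeta_t-c_t(h_1-h_0)(s_t-s_t').\tag{15}$$
By Step 4, $s_t\ne s_t'$ forces $c_t<0$. Also $(s_t-s_t')\zeta_t\ge0$. Hence $p_{t+1}^2\ge\zeta_t^2$.

Set $Q_t=p_t^2-\beta p_{t-1}^2$. Expanding $\zeta_t=(1+\beta)p_t-\beta p_{t-1}$ gives
$$Q_{t+1}\ge\zeta_t^2-\beta p_t^2=Q_t+\beta(1+\beta)(p_t-p_{t-1})^2=\beta^2Q_t+(1+\beta)(p_t-\beta p_{t-1})^2.$$
We have $|Q_t|\le C\rho^{2t}$. By the first identity, $Q_t$ is nondecreasing with limit zero, so $Q_t\le0$. By the second, $Q_t\ge\beta^{2k}Q_{t-k}$, which tends to zero as $k\to\infty$ because $\beta<\rho$. Thus $Q\equiv0$.

The first identity now shows that $p$ is constant, hence zero. Then (15) and Step 4 give $s=s'$.

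**Step 6: conclusion for $0<h_0<h_1$.** When the orbit of phase $\phi$ exists, let $\sigma(\phi)$ be its activation at time $0$.

Suppose $\omega/\pi$ is irrational and some solution tends to zero. By Step 1, $\sigma$ is defined on the whole circle. By (12), all orbits obey a common bound $|v_t|\le C\rho^t$. So if $\phi_k\to\phi$, every subsequence of the corresponding orbits has a further subsequence converging to an orbit of phase $\phi$. Step 5 then shows that $\sigma$ is continuous.

A continuous function from the circle to $\{0,1\}$ is constant, and $\sigma(0)=1$ by Step 4. The rescaled shift $(\rho^{-k}v_{t+k},s_{t+k})_t$ of an orbit of phase $\phi$ is an orbit of phase $\phi+k\omega$. Hence every orbit has $s_t\equiv1$, contradicting (13).

If $\omega/\pi$ is rational, the phases $\omega t+\phi_0$ run periodically through a finite set. By Steps 1 and 5, any solution tending to zero has $s_t=\sigma(\omega t+\phi_0)$ for all large $t$. There are only countably many such sequences, and each determines $v_0$ by (11). This proves (i).

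**Step 7: proof of (ii).** Here $h_0=0\ne h_1$. Suppose $s_0=1$ and $v_t\to0$, and let $\psi(x)=\max\{-x,0\}$. If $s_t=0$, then $v_{t+1}=z_t$. If $s_t=1$, then $\psi(z_t)=0$. In both cases,
$$\psi(v_{t+1})\ge\psi(z_t)\ge(1+\beta)\psi(v_t)-\beta\psi(v_{t-1}).$$
Since $v_{-1}=v_0$, the sequence $\psi(v_t)$ is nondecreasing. It tends to zero, so it vanishes. Thus $v_t\ge0$ and $z_t\ge0$ for all $t$.

In particular, $v_\tau=0$ forces $v_{\tau-1}=0$, because then $z_\tau=-\beta v_{\tau-1}$. If some $s_t=0$, then $v_{t+1}=z_t=0$, and going backwards gives $v_1=v_0=0$. This contradicts $v_1=v_0-F_0(1)$. So $s_t\equiv1$, and Step 1 produces an orbit that contradicts (13). ∎

## Appendix C. Proof of Lemma 3

Let $\Phi(x)=\max\{-\theta x,(1-\theta)x\}\ge b|x|$, and define
$$E(v,\Delta)=\tfrac12\Delta^2+\Phi(v-\Delta/4).$$
We show that $E(v_t/c_t,\Delta_t/c_t)\le9$ for all $t$, where $\Delta_t=v_t-v_{t-1}$. This holds at $t=0$.

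First consider one step with the exact force $h=s-\theta$:
$$z=v+\beta\Delta,\qquad\Delta'=\beta\Delta-h,\qquad v'=z-h.$$
Write $E$ and $E'$ for the energies before and after the step. We claim that
$$E'\le\max\{E-\tfrac7{32}b^2,\ 8\}.\tag{16}$$
By symmetry, take $s=1$, so that $z\ge0$ and $h=1-\theta$. Put $x=v-\Delta/4$ and $x'=v'-\Delta'/4$. Then $x'-x=\frac34\Delta'+\frac14\Delta$, and $\Phi(x)=hx+\max\{-x,0\}$.

Suppose $x'<0$ and $\Delta'\le0$. Since $x'=z-h+|\Delta'|/4$, we get $|\Delta'|<4h$ and $|x'|\le h$. Hence $E'\le8h^2+(1-h)h\le8$.

Otherwise $x'\ge0$ or $\Delta'>0$. In the latter case $\beta\Delta=\Delta'+h>0$, so $x'>x$. Either way, $\max\{-x',0\}\le\max\{-x,0\}$. Therefore
$$E'-E\le\tfrac12(\Delta'^2-\Delta^2)+h\big(\tfrac34\Delta'+\tfrac14\Delta\big)=-\tfrac{1-\beta^2}2\Delta^2+\tfrac{1-\beta}4h\Delta-\tfrac14h^2\le-\tfrac7{32}h^2,$$
where the last step uses $1-\beta^2\ge(1-\beta)^2$. This proves (16).

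Thus $E\le9$ implies $E'\le9-\frac7{32}b^2$. Changing the unit from $c_t$ to $c_{t+1}$ multiplies the energy by at most $(1-b^2/100)^{-2}$, and
$$9-\tfrac7{32}b^2<9(1-b^2/100)^2.$$
This inequality is strict, and $E$ is continuous with compact sublevel sets. So the bound $E\le9$ survives an error of size $\varepsilon$ in the force, for some $\varepsilon\in(0,b/2]$.

The bound gives $|\Delta_t|\le5c_t$ and $|v_t|\le10c_t/b$. Hence $v_t\to0$, and $q_t=(1-\beta)v_t+\beta\Delta_t$ satisfies $|q_t|\le10c_t/b$. If $s_\tau$ were constant for $\tau\ge t$, the forces would all have the same sign. Summing $q_{\tau+1}-q_\tau=-F_\tau(s_\tau)$ would give
$$|q_t|\ge\frac b2\sum_{\tau\ge t}c_\tau\ge\frac{50c_t}b,$$
a contradiction. ∎

## Appendix D. Proof of Lemma 4

**(i)** Let $P(G,B)$ be a polynomial in the entries of $G$ and of a symmetric matrix $B$ with diagonal $1/2$. Suppose it is nonzero at some $B$ and some Gram matrix $G$ of unit vectors in $\mathbb R^d$. We claim that $P(G,\bar{\mathbf H})\ne0$ for almost all inputs.

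This function is real analytic on the set of pairwise non-parallel inputs, which is connected for $d\ge3$. It therefore suffices to show that it does not vanish identically. Suppose it does. Complexify the inputs, keeping $\mathbf x_j^\top\mathbf x_j=1$. The identity persists when the angles $\vartheta_{jk}=\arccos G_{jk}$, $j<k$, are continued analytically along paths that avoid all the hypersurfaces $G_{jk}=\pm1$.

Take $\mathbf x_j=\mathbf e_1$ and $\mathbf x_k=\pm(\mathbf e_1+\mathbf e_2+\mathrm i\mathbf e_3)$, with the other inputs generic. This point lies on $G_{jk}=\pm1$ and on none of the other hypersurfaces, and $dG_{jk}\ne0$ there. Circling the hypersurface at this point reflects $\vartheta_{jk}$ and leaves the other angles unchanged. The reflection is about an even multiple of $\pi$ for $+1$, and an odd multiple for $-1$. The two reflections compose to a nonzero translation.

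So the angles range independently over infinite sets. At real non-parallel inputs with all $G_{jk}\ne0$, the polynomial $P(G,\cdot)$ thus vanishes on a product of infinite sets, and is zero. By continuity it is zero at all inputs. This contradiction proves the claim.

Fix $i$ and a nonempty $S$. Let $\mathbf g=(G_{ij}\mathbb I\{j\in S\})_j$ and $P=\det[\mathbf g,B\mathbf g,\dots,B^{n-1}\mathbf g]$. If $P\ne0$, then $B$ has simple eigenvalues and no eigenvector orthogonal to $\mathbf g$.

To see that $P$ is somewhere nonzero, choose $j\in S$, with $j=i$ if $i\in S$. Take $\mathbf x_j=\mathbf x_i$ and the remaining inputs orthogonal to $\mathbf x_i$, so that $\mathbf g=\mathbf e_j$. If $B-I/2$ is the adjacency matrix of a path through $[n]$ starting at $j$, then $P=\pm1$. Hence Assumption 1 holds almost everywhere.

For $\nu>1$, the polynomial $\det(B\otimes I-\nu I\otimes B)$ is nonzero at $B=I/2$. Hence $\lambda_n/\lambda\ne\nu$ almost everywhere. The value $\nu=1$ is excluded by simplicity.

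**(ii)** Since $\operatorname{tr}\bar{\mathbf H}=n/2$ and $\lambda$ is simple, $\mathbf u^\top\bar{\mathbf H}\mathbf u<1/2$. So $u_iu_jG_{ij}<0$ for some $i\ne j$, and we may assume $|u_j|\le|u_i|$. If the inputs are linearly independent, choose $\mathbf w\perp\mathbf x_i$ positive on $\mathbf x_j$ and negative on the others. Then $\theta=|u_jG_{ij}/u_i|\in(0,1)$.

In the second case, choose $i$ maximizing $|u_i|$. The matrix $\bar{\mathbf H}-G/4$ has entries $G_{jk}\arcsin(G_{jk})/(2\pi)$, so it is positive semidefinite by the Schur product theorem. Hence
$$|(G\mathbf u)_i|\le\sqrt{\mathbf u^\top G\mathbf u}\le2\sqrt\lambda<n^{-1/2}\le|u_i|.$$
For generic $\mathbf w\perp\mathbf x_i$ it follows that
$$\theta(i,\mathbf w)+\theta(i,-\mathbf w)=1-(G\mathbf u)_i/u_i\in(0,2).$$
So the larger of these two values is positive and the smaller is below $1$. A generic path from $\mathbf w$ to $-\mathbf w$ in $\mathbf x_i^\perp$ crosses the other kinks one at a time. Each crossing changes $\theta$ by $|u_jG_{ij}/u_i|<1$. Therefore $\theta$ takes a value in $(0,1)$. ∎

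## Appendix E. Supporting lemmas

**Lemma 5.** *We have $\beta<\rho<1-\mu$, and all roots of $\chi_2,\dots,\chi_n$ have modulus less than $\rho$. If $\beta<\beta_c$, then $\beta<1-\sqrt\mu<\rho$ and $\chi_1<0$ on $[1-\sqrt\mu,\rho)$.*

*Proof.* The roots of $\chi_k$ are either positive, or non-real with modulus $\sqrt{\beta(1-\eta\lambda_k)}$. They are non-real exactly when $\eta\lambda_k>\big(\frac{1-\beta}{1+\beta}\big)^2$. For $\beta>\beta_c$ this holds for all $k$, and the claims follow from $\beta<1-\mu$.

For $\beta<\beta_c$ we have $\beta<1-\sqrt\mu$ and
$$\chi_1(1-\sqrt\mu)=\sqrt\mu\,(1-\mu)(\beta-\beta_c)<0,\qquad\chi_1(1-\mu)=\beta\mu(1-\mu)>0.$$
This locates $\rho$. For $k\ge2$, non-real roots have modulus below $\sqrt{\beta(1-\mu)}\le\rho$. There is no real root $z\ge\rho$, because for such $z$,
$$\chi_k(z)=\chi_1(z)+\eta(\lambda_k-\lambda)\big((1+\beta)z-\beta\big)>0.\qquad∎$$

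**Lemma 6.** *A neuron is an $\ell$-corner with probability at most $C\ell^2/m$. The vector $\boldsymbol\xi_0$ converges in law to $\mathcal N(-\mathbf y,\Sigma)$, where $\Sigma$ is positive definite and does not depend on $\mathbf y$. For every $\delta>0$ there is $K$ with $\Pr(\mathcal E_m(K))\ge1-\delta$ for all large $m$. The last two statements hold with the same $\Sigma$ and $K$ if $\ell_m$-corners are redrawn, for any $\ell_m\le\log m$.*

*Proof.* Two different pre-activations of a neuron have a bounded joint density, which gives the first claim. The central limit theorem gives the second, with $\Sigma$ the Gaussian Gram matrix of the functions $\max\{\langle\cdot,\mathbf x_i\rangle,0\}$. These functions have distinct kinks, so they are linearly independent. This also gives (E1).

Chebyshev's inequality gives (E2). For (E3), divide the line into cells of length $m^{-5/8}$. For each $i$, a cell has expected count at most $m^{3/8}/2$. With probability tending to one, all pre-activations lie in $[-m,m]$ and, by Chernoff's bound, no cell contains more than $m^{3/8}$ of them. An interval $I$ as in (E3) meets at most $3|I|m^{5/8}$ cells.

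Redrawing conditions each $\mathbf w_0^r$ independently on a set of probability $1-O(\log^2m/m)$. The signs keep the summands of $f$ centered. Their covariances converge to $\Sigma$ and their fourth moments stay bounded. Also $\mathbb E\mathbf H_0$ changes by $O(\log^2m/m)$. So the same arguments apply. ∎

## Appendix F. Proofs of Theorem 1 and Corollary 1

Fix $K$, and put $\ell=C_0+1$ with $C_0$ from Lemma 1. Call a neuron *ordinary* if it is neither dead nor an $\ell$-corner.

**The limiting relays.** Let $\boldsymbol\xi$ satisfy (E1), and let $\bar{\boldsymbol\xi}_t$ be the residuals generated from $\boldsymbol\xi_0=\boldsymbol\xi$ by the exact recursion $\mathbf Y_{t+1}=\mathbf M\mathbf Y_t$. By Lemma 5,
$$\bar{\boldsymbol\xi}_t=A\rho^t\cos(\omega t+\phi_0)\,\mathbf u+o(\rho^t),$$
where $A\ne0$ because $\langle\mathbf u,\boldsymbol\xi\rangle\ne0$. For $i\in[n]$, $a=\pm1$ and $S\subseteq[n]\setminus\{i\}$, insert $\bar{\boldsymbol\xi}_t$ into (4). The resulting force has the form in Lemma 2, with
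$$h_s=\eta aA\Big(\sum_{j\in S}u_jG_{ij}+su_i\Big).$$
If $S\ne\emptyset$, Assumption 1 gives case (i). If $S=\emptyset$, (E1) gives case (ii).

Let $Z(\boldsymbol\xi)$ be the set of initial values of solutions that tend to zero, over these finitely many relays, requiring $s_0=1$ when $S=\emptyset$. By (11), each relay contributes the continuous image of a closed subset of $\{0,1\}^{\mathbb N}$. So $Z(\boldsymbol\xi)$ is compact. By Lemma 2 it is countable, and it is empty if $\omega/\pi$ is irrational.

**Claim.** *Take widths $m\to\infty$ and initializations in $\mathcal E_m(K)$ with $\boldsymbol\xi_0\to\boldsymbol\xi$. Take ordinary neurons $r=r_m$ and inputs $i=i_m$ with $\sqrt m\langle\mathbf w_\infty^r,\mathbf x_i\rangle\to0$. Then $\sqrt m\langle\mathbf w_0^r,\mathbf x_i\rangle$ is bounded, and all its limit points lie in $Z(\boldsymbol\xi)$.*

By (6), $\sqrt m\,|\langle\mathbf w_0^r,\mathbf x_i\rangle|\le C_0+o(1)\le\ell$. Since the neuron is not a corner, it starts farther than $\ell/\sqrt m$ from every other kink and never reaches one. So it obeys (3) and (4) with a time-independent $S$. If $S=\emptyset$, then $s_0=1$ because the neuron is not dead.

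Given a limit point, pass to a subsequence converging to it on which $i$, $a^r$ and $S$ are constant and each $s_t$ is eventually constant. By (5), $\boldsymbol\xi_t\to\bar{\boldsymbol\xi}_t$ for every $t$. Hence $(v_t,z_t)$ converges to a solution of the limiting relay. By (6), this solution has $|z_t|\le C_0\bar\rho^{\,t}$, so $v_t\to0$. This proves the claim.

**Part (a).** There is $\gamma>0$ such that, for all large $m$ and every initialization in $\mathcal E_m(K)$,
$$|\langle\mathbf w_\infty^r,\mathbf x_i\rangle|\ge2\gamma/\sqrt m\qquad\text{for all ordinary }r\text{ and all }i.$$
Otherwise, since (E1) defines a compact set, we could extract a sequence as in the claim. That is impossible because $Z(\boldsymbol\xi)$ is empty.

Choose $T$ with $C_0\bar\rho^{\,T}\le\gamma$. Then (6) gives (7) on $\mathcal E_m(K)$. By Lemma 6, we can take $K$ so that this event has probability at least $1-\delta/2$. Markov's inequality bounds the number of $\ell$-corners by $N=2C\ell^2/\delta$ with probability at least $1-\delta/2$.

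**Part (b).** Suppose that, along a sequence of initializations in $\mathcal E_m(K)$, at least $\epsilon\sqrt m$ ordinary neurons are pinned. We may assume $\boldsymbol\xi_0\to\boldsymbol\xi$. Cover $Z(\boldsymbol\xi)$ by finitely many open intervals of total length less than $\epsilon/(3n)$.

By the claim, for large $m$, every ordinary neuron pinned to kink $i$ has $\sqrt m\langle\mathbf w_0^r,\mathbf x_i\rangle$ in this cover. By (E3), there are fewer than $\epsilon\sqrt m$ such pairs $(r,i)$, a contradiction. Dead neurons are not pinned, and the number of corners is bounded in probability. Since $K$ is arbitrary, (b) follows. ∎

**Proof of Corollary 1.** For (8), we have $\mu=2/(3\kappa)$ and $\big(\frac{1-\beta}{1+\beta}\big)^2=4/(9\kappa)<\mu$, so $\beta>\beta_c$. Also $1-\beta=4/(3\sqrt\kappa+2)>\mu$, because $\kappa\ge1$. By (2),
$$\sin^2\omega=\frac2{9\kappa-4}.$$
So $\omega/\pi$ is rational for only countably many values of $\lambda_n/\lambda$. Lemma 4(i) gives the first statement.

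On $\mathcal E_m(K)$, the entire pattern freezes by time $T$ if there are no $\ell$-corners. There are none with probability at least $(1-C\ell^2/m)^m$, which is bounded away from zero. Conditioning on their absence is the same as redrawing them, so Lemma 6 gives $\mathcal E_m(K)$ conditional probability at least $1-\delta$. If instead all $(\log m)$-corners are redrawn, there are no $\ell$-corners once $\log m\ge\ell$, and Lemma 6 applies again. ∎

## Appendix G. Proof of Theorem 2

Let $(i,\mathbf w)$ be the valley, with $\theta=\theta(i,\mathbf w)$. Put $\alpha_t=\langle\mathbf u,\boldsymbol\xi_t\rangle$, and let $\mathbf Y_t^\perp$ be the component of $\mathbf Y_t$ in $\mathbf u^\perp\times\mathbf u^\perp$.

By Lemma 5, there are $\rho_*\in[1-\sqrt\mu,\rho)$ and a norm $|\cdot|$ on this subspace in which $\mathbf M$ has norm $\rho'<\rho_*$. The inequality $\chi_1(\rho_*)<0$ says that
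$$\rho_+:=(1-\mu)(1+\beta-\beta/\rho_*)>\rho_*.$$

**The slowest mode dominates forever.** Fix a small $\epsilon\in(0,1)$. Work on $\mathcal E_m(K)$, and suppose that
$$|\mathbf Y_0^\perp|<\epsilon|\alpha_0|.\tag{17}$$
Choose the sign of $\mathbf u$ so that $\alpha_0>0$; this does not change $\theta$. We claim that for large $m$ and all $t\ge0$,
$$\alpha_t\ge\rho_*\alpha_{t-1}>0,\qquad|\mathbf Y_t^\perp|\le\epsilon\alpha_t.\tag{18}$$
At $t=0$ this follows from $\alpha_0=(1-\mu)\alpha_{-1}$ and (17).

Suppose (18) holds up to time $t$. Then $\|\mathbf Y_\tau\|\le C\rho_*^{\tau-t}\alpha_t$ for $0\le\tau\le t$. Since $\beta<\rho_*$, the right side of (5) is at most $Cm^{-1/4}\alpha_t$. Therefore, for large $m$,
$$\alpha_{t+1}\ge(\rho_+-Cm^{-1/4})\alpha_t\ge\rho_*\alpha_t,\qquad|\mathbf Y_{t+1}^\perp|\le(\rho'\epsilon+Cm^{-1/4})\alpha_t\le\epsilon\alpha_{t+1}.$$
This proves (18).

**Many neurons are trapped.** Fix a closed ball $U\subset\mathbf x_i^\perp$ around $\mathbf w$ that meets no other kink. Consider the neurons whose initial projection onto $\mathbf x_i^\perp$ lies in $U$ and which satisfy
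$$a^ru_i>0,\qquad|\langle\mathbf w_0^r,\mathbf x_i\rangle|\le\frac{\eta|u_i|}{K\sqrt m}.$$
For each prescribed sign of $a^r$, their number is binomial with mean of order $\sqrt m$. So, for some $\gamma>0$, there are at least $\gamma\sqrt m$ of them with probability tending to one. For large $m$ they are not $(\log m)$-corners, so redrawing leaves them unchanged.

By (6), these neurons never reach another kink. They obey (3) and (4) with $S=\{j:\langle\mathbf w,\mathbf x_j\rangle>0\}$. Put $c_t=\eta|u_i|\alpha_t$. By (E1), (6) and (18),
$$|v_0|\le c_0,\qquad c_t\to0,\qquad c_{t+1}\ge(1-\sqrt\mu)\,c_t,\qquad|F_t(s)-c_t(s-\theta)|\le C\epsilon c_t,$$
where the last constant does not depend on $K$ or $\epsilon$. Since $\sqrt\mu\le b^2/100$, Lemma 3 applies when $\epsilon$ is small enough. All these neurons are therefore pinned and switch infinitely often.

**The probability.** Condition (17) says that $\boldsymbol\xi_0$ lies in a fixed open cone containing $\pm\mathbf u$. By Lemma 6, the probability of this event is bounded away from zero for large $m$. It is arbitrarily close to one when $\mathbf y$ is a sufficiently large multiple of $\mathbf u$. Choosing $K$ large completes the proof. ∎
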